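# On the Number of Experiments Needed to Identify a Causal Graph When Up to $e$ of Them Fail

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that if up to $e$ experiments may fail, without warning and with arbitrary results, then the worst case number of experiments needed to identify a causal DAG on $N \geq 2$ variables is exactly $L+2e$, where $L$ is the least integer with $\sum_{i=e+1}^{L}\binom{L}{i} \geq N$. For $e=0$ this is the bound $\lfloor \log_2(N) \rfloor+1$ of Eberhardt, Glymour and Scheines. It equals $\log_2(N)+1+2e$ when $N \geq 4^e$ is a power of two, and $3e+2$ when $N \leq e+3$. Adaptive choice of experiments does not improve the worst case when nothing fails, but here it does. Designs fixed in advance are equivalent to binary error-correcting codes, and for fixed $e$ they need $\log_2(N)+e\log_2\log_2(N)+O(1)$ experiments. If the Markov equivalence class is given and its largest undirected clique has $\omega \geq 2$ vertices, the exact number is $\lceil \log_2(\omega) \rceil+2e$. We also give bounds for experiments that randomize at most $K$ variables.

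## 1 THE PROBLEM

Experiments sometimes fail without anyone noticing. A reagent does not suppress the gene it was meant to suppress, two batches are mislabeled, or an unlucky sample misleads a statistical test. The designs that minimize the number of experiments in causal discovery are especially exposed to such accidents. Eberhardt, Glymour and Scheines (2005) showed that $\lfloor \log_2(N) \rfloor+1$ experiments identify a causal graph on $N$ variables, and that no smaller number always does. Their design randomizes about half of the variables at a time, so one failure can corrupt the evidence about most pairs at once. They note that their result depends on data that reflect the graph perfectly. How many more experiments are needed if some of them, we do not know which, give wrong results? Repeating everything $2e+1$ times protects against $e$ failures, but it multiplies the cost by $2e+1$. We will find that the necessary cost is additive, and determine it exactly.

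Later work on the worst case has mostly kept the assumption of correct results. Hyttinen, Eberhardt and Hoyer (2013) related the designs to separating systems. Hauser and Bühlmann (2014) proved a conjecture of Eberhardt (2008) that $\lceil \log_2(\omega) \rceil$ is the exact number once the Markov equivalence class is known, where $\omega$ is the size of its largest undirected clique. Shanmugam, et al. (2015) treated interventions of bounded size. Choo, Shiragur and Bhattacharyya (2022) characterized the experiments that verify a proposed graph, and we use their idea below.

Two lines of work on imperfect information are closer to our question. Choo, Shiragur and Uhler (2024) let an intervention hit a random set of variables. Harviainen, Parviainen and Sharma (2026) allow a bounded number of wrong answers to independence queries under passive observation, and find that a single error can leave the equivalence class undetermined. Bounding the number of wrong answers is also the convention in the Rényi–Ulam game of search with lies (Berlekamp, 1968; Rivest, et al., 1980). We know of no earlier determination of the number of causal experiments required under this convention.

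Formally, let $G$ be an unknown directed acyclic graph (DAG) on a set $\mathbf V$ of $N \geq 2$ variables. There are no latent variables and no selection bias. An *experiment* is a set $I \subseteq \mathbf V$, possibly empty, of variables to be randomized independently. The other variables are *free*. Let $G_I$ be $G$ with all edges into $I$ removed. Each experiment returns a *report*, which is a list of conditional independence relations. The report is *correct* if it lists exactly the d-separations of $G_I$, and *wrong* otherwise.

At most $e$ reports are wrong. They may be wrong in any way, and a repetition counts as a new experiment. A strategy knows $e$, chooses each experiment as a function of the earlier reports, and must always end by naming $G$. What is the least number of experiments that a strategy can guarantee? We prove that it is
$$L(N,e)+2e, \qquad\text{where}\qquad L(N,e)=\min\Big\{L : \sum_{i=e+1}^{L}\binom{L}{i} \geq N\Big\}.$$

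## 2 THE $e=1$, $N=4$ CASE

The main difficulty already appears with four variables and one failure. The formula allows five experiments. We begin with $\{V_1\}$, $\{V_2\}$ and $\{V_3\}$, so that each variable is free at least twice.

If two reports contradict each other, the failure is one of the two. We repeat both and are done. But suppose that the first two reports show no edges at all, and the third shows a single adjacency, between $V_1$ and $V_2$. The first report denies $V_1 \to V_2$, the second denies $V_2 \to V_1$, and the third says that one of these edges exists. Any two of the reports are consistent, so all three are suspect. Repeating them would bring the total to six.

Instead we perform a new experiment, $\{V_3,V_4\}$, which leaves $V_1$ and $V_2$ free. If it shows them nonadjacent, it contradicts the third report. Then the first two reports are correct, and it remains to repeat $\{V_3\}$.

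If it shows them adjacent, the adjacency has been reported twice and is real. Then the failure is one of the first two experiments. We do not know which, but we only need to repeat $\{V_1\}$. We then have correct reports on $\{V_1\}$, $\{V_3\}$ and $\{V_3,V_4\}$. Every variable is free in one of these, so every adjacency is seen. For every pair, one of them randomizes exactly one member, so every edge is directed.

The fourth experiment has served two purposes: it settled the dispute, and it replaced one of the suspect experiments. The general strategy arranges this for every dispute of this kind. No five experiments fixed in advance would do, by Theorem 3.10 below, since a binary code of length 5 and minimum distance 3 has at most four words.

## 3 THE MINIMAL NUMBER OF EXPERIMENTS FOR ARBITRARY $N$ AND $e$

An experiment *cuts* a pair of variables if it randomizes exactly one of them. This is the directional test of Eberhardt, et al. (2005). An *unshielded collider* is a triple $X \to Z \leftarrow Y$ with $X$ and $Y$ nonadjacent. An edge $X \to Y$ is *covered* if the parents of $Y$ are exactly $X$ and the parents of $X$. We use two published facts.

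* Two DAGs are Markov equivalent, that is, have the same d-separations, if and only if they have the same adjacencies and unshielded colliders (Verma and Pearl, 1990).
* Reversing a covered edge yields an equivalent DAG. If $D$ and $G$ are distinct equivalent DAGs, then some covered edge of $D$ has the opposite direction in $G$ (Chickering, 1995).

A report that is not the list of d-separations of any DAG is wrong, and we replace it by the list for the empty graph. This does not increase the number of wrong reports. We can therefore speak of the adjacencies and unshielded colliders that a report *shows*.

**Lemma 3.1** *The correct report on an experiment $I$ has the following properties.*

1. *It shows $X$ and $Y$ adjacent if and only if $G$ has an edge between them whose head is free.*
2. *If $X$ and $Y$ are nonadjacent in $G$ and $Z$ is free, it shows the unshielded collider $X \to Z \leftarrow Y$ if and only if $G$ contains it.*
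3. *It is unchanged when a covered edge of $G$ that $I$ does not cut is reversed.*

**Proof:** The first two claims follow from the definition of $G_I$. For the third, if both ends of the edge are randomized, the reversal does not change $G_I$. If both are free, the edge is covered in $G_I$ as well. □

Our strategy keeps a *record*, which is a list of experiments together with their reports. The record has *allowance* $r$ if it is known that at most $r$ reports are wrong among those in the record and those still to come. If we discard a collection of reports known to include at least $j$ wrong ones, the allowance falls by $j$.

A *reduction* lowers the allowance in this way by some $j \geq 1$ while performing at most $2j$ experiments. The simplest reduction applies when two reports in the record cannot both be correct: we discard them and repeat both experiments. Likewise, a single report known to be wrong is discarded and its experiment repeated.

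The next lemma describes how to put a proposition to a vote. The cancellation of opposing votes is taken from the majority algorithm of Boyer and Moore (1991).

**Lemma 3.2** *Let a record have allowance $r$, let $P$ be a proposition about $G$, and let $1 \leq c \leq r+1$. Let $T_1,\ldots,T_{r+1-c}$ be experiments whose possible reports are divided into votes for and votes against $P$. Suppose that:*

*(a) if $P$ is false, at least $c$ reports in the record are wrong;*

*(b) a correct report on $T_i$ votes for $P$ if and only if $P$ is true;*

*(c) for any vote against $P$, we can name a report in the record such that the two are not both correct.*

*Then there is a procedure, the* poll, *that ends in one of two ways.*

1. *It achieves a reduction, after which the record lists the same experiments as before.*
2. *It establishes $P$ after $2j+k$ experiments, where $j+k=r+1-c$. The record is unchanged. Of the new reports, $2j$ have been discarded, at least $j$ of them wrong, and the others are reports on $T_1,\ldots,T_k$. If $c \leq r$, then $k \geq 1$.*

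**Proof:** Keep a pile of $k$ votes for $P$, obtained from $T_1,\ldots,T_k$, and a count $j$ of discarded pairs. Initially $j=k=0$. While $j+k<r+1-c$, perform $T_{k+1}$ and proceed as follows.

* If the vote is for $P$, put it on the pile.
* If it is against $P$ and $k>0$, discard it together with the top of the pile. By (b), one of the two is wrong.
* If it is against $P$ and $k=0$, discard it together with the report named in (c). Repeat the experiment of that report, enter the result in the record, and stop.

Until the third case occurs, $2j+k$ experiments have been performed. The third case therefore ends the poll with $2(j+1)$ experiments performed and at least $j+1$ wrong reports discarded. This is the first outcome.

The first case raises $j+k$ by one. The second leaves $j+k$ unchanged and lowers the pile. So if the third case never occurs, the poll ends with $j+k=r+1-c$. If $c \leq r$, its last step added a vote to the pile, so $k \geq 1$. At most $r-j$ reports in the record and the pile are wrong. If $P$ were false, (a) and (b) would make at least $c+k=r-j+1$ of them wrong. Hence $P$ is true. □

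In the next two lemmas, $f \leq r$ denotes the number of reports that are actually wrong, among those in the given record and those obtained later. Both lemmas assert that $r+f$ further experiments suffice, and both are proved by induction on $r$. A reduction that preserves the hypotheses completes the induction step, because
$$2j+(r-j)+(f-j)=r+f.$$
When $r=0$ no reduction can occur, so the same arguments cover the base case.

Call an edge *undirected* in a Markov equivalence class if the members of the class disagree about its direction, and *compelled* otherwise.

**Lemma 3.3** *Suppose that the equivalence class $\mathcal M$ of $G$ is known, and that every undirected edge is cut by some experiment in a record with allowance $r$. Then $r+f$ further experiments are sufficient to identify $G$.*

**Proof:** We may assume that some edge is undirected, so the record is not empty. Let each report assign a direction to every edge of $\mathcal M$ that its experiment cuts: towards the free variable if the report shows the pair adjacent, and away from it otherwise. By Lemma 3.1, a correct report assigns the directions of $G$.

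If one report, or two reports together, assign directions that occur jointly in no member of $\mathcal M$, we discard and repeat. This is a reduction. Suppose that there are no such reports. Define a directed graph $D$ by giving each compelled edge its direction in $\mathcal M$, and each undirected edge the common direction assigned by the reports that cut it.

We claim that $D \in \mathcal M$. For any two reports, some member of $\mathcal M$ agrees with $D$ on all edges cut by either and on all compelled edges. Hence any two edges of $D$ occur together in a member of $\mathcal M$, and $D$ has the same unshielded colliders as $G$. An experiment that cuts one edge of a triangle cuts two, so two reports suffice to cut all the undirected edges of any triangle. Hence $D$ has no directed triangle.

If $D$ had a directed cycle, a shortest one would thus have length at least four, and it would have no chord. Since $G$ is acyclic, two consecutive edges of this cycle would collide in $G$. That collider would be unshielded, so it would occur in $D$, which is impossible on a directed cycle. This proves the claim.

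It remains to confirm that $G=D$. Choo, et al. (2022) showed that a proposed DAG can be verified by cutting its covered edges. Let $A$ be the set of variables with an odd number of parents in $D$. The numbers of parents at the two ends of a covered edge differ by one, so $A$ cuts every covered edge of $D$.

Poll the proposition $G=D$, with $c=1$ and every $T_i=A$. A report votes for the proposition if all the directions it assigns are those of $D$. We check the conditions of Lemma 3.2.

(a) If $G \neq D$, they differ on an undirected edge. A report in the record that cuts this edge directs it as in $D$, and so is wrong.

(b) If $G=D$, the correct report on $A$ votes for. If $G \neq D$, some covered edge of $D$ is reversed in $G$, and the correct report votes against.

(c) A vote against directs some edge contrary to $D$. If that edge is undirected, name a report in the record that cuts it. If it is compelled, the vote is itself wrong, and any report will do.

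The poll either achieves a reduction or establishes $G=D$ after $2j+k=r+j \leq r+f$ experiments. □

We now drop the assumption that the equivalence class is known. Call a record with allowance $r$ *adequate* if every pair of variables is cut by one of its experiments, and every variable is free in at least $r+1$ of them.

**Lemma 3.4** *Given an adequate record with allowance $r$, $r+f$ further experiments are sufficient to identify $G$.*

**Proof:** A reduction that leaves the list of experiments unchanged preserves adequacy. For each pair of variables, count the reports in the record that show it adjacent. There are two cases.

*Case 1: every count is either zero or at least $r+1$.* A pair whose count is at least $r+1$ is shown adjacent by a correct report, so it is adjacent in $G$. Conversely, suppose that $X \to Y$ is in $G$. By adequacy $Y$ is free in an experiment with a correct report, so the count of this pair is not zero. Thus the adjacencies of $G$ are known.

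For each triple $X - Z - Y$ with $X$ and $Y$ nonadjacent, consider the reports in which $Z$ is free. If two of them disagree about the collider $X \to Z \leftarrow Y$, then by Lemma 3.1 they are not both correct, and we have a reduction. If they all agree, their verdict is true, since at least one of them is correct. So either we obtain a reduction, or we know the equivalence class of $G$ and Lemma 3.3 applies.

*Case 2: some pair $X,Y$ has a count $c$ with $1 \leq c \leq r$.* Let $R$ be a report that shows them adjacent. If a report with both $X$ and $Y$ free shows them nonadjacent, it and $R$ are not both correct, and we have a reduction. Suppose that there is no such report.

Put $s=r+1-c$. At least $s$ reports with $Y$ free show the pair nonadjacent, and their experiments must randomize $X$. Choose $s$ of them and call the experiments $A_1,\ldots,A_s$. In the same way choose $B_1,\ldots,B_s$, which leave $X$ free, randomize $Y$, and show the pair nonadjacent. These are $2s$ distinct entries of the record. Writing $\triangle$ for symmetric difference, define
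$$T_i=\mathbf V \setminus (A_i \,\triangle\, B_i).$$
Both $X$ and $Y$ are free in $T_i$.

Poll the proposition that $X$ and $Y$ are adjacent in $G$, letting a report vote for it if it shows them adjacent. Conditions (a) and (b) of Lemma 3.2 follow from Lemma 3.1, and in (c) we name $R$. If the poll ends in a reduction we are done. Otherwise it establishes the adjacency after $2j+k$ experiments, with $k \geq 1$, and leaves us reports on $T_1,\ldots,T_k$.

If $X \to Y$ is in $G$, the reports on $A_1,\ldots,A_k$ are all wrong. If $Y \to X$ is in $G$, the reports on $B_1,\ldots,B_k$ are all wrong. Discard all $2k$ of these reports. Enter the reports on $T_1,\ldots,T_k$ in the record, repeat $A_1,\ldots,A_k$, and enter those results too. In all we have performed $2(j+k)$ experiments and discarded at least $j+k$ wrong reports. This is a reduction to allowance $r-j-k$.

The new list of experiments is the old one with $B_i$ replaced by $T_i$ for $i \leq k$. Since $B_i=\mathbf V \setminus (A_i \,\triangle\, T_i)$, any pair cut by $B_i$ is cut by $A_i$ or by $T_i$. Every variable is still free in at least $r+1-k \geq (r-j-k)+1$ experiments. So the new record is adequate. □

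**Theorem 3.5** *$L(N,e)+2e$ experiments are sufficient to identify any DAG on $N$ variables when at most $e$ reports are wrong. If only $f$ reports are in fact wrong, the strategy uses at most $L(N,e)+e+f$ experiments.*

**Proof:** By the definition of $L=L(N,e)$, we can give the variables distinct binary words of length $L$, each with at least $e+1$ ones. In the $i$th experiment, leave free exactly the variables whose $i$th digit is one. These $L$ experiments form an adequate record with allowance $e$. Apply Lemma 3.4. □

For the lower bound, an adversary first answers truthfully, while preserving a pair of variables that has never been cut and has seldom been free. It then spends all its wrong reports on that pair. The bookkeeping follows the counting arguments of Berlekamp (1968) for search with lies.

Let $W(n,k)$ be the number of binary words of length $n$ with at least $k$ ones, so that $W(n,k)=2^n$ for $k \leq 0$. Then $W(n,k) \geq 1$ whenever $n \geq \max(k,0)$, and for $n \geq 1$,
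$$W(n,k)=W(n-1,k)+W(n-1,k-1).$$

**Lemma 3.6** *Let $n \geq e+1$ and $N>W(n,e+1)$. For any strategy there are a complete DAG, whose last two variables we call $X$ and $Y$, and integers $t,z \geq 0$ with the following properties. Given correct reports, none of the first $t$ experiments cuts the pair $X,Y$, exactly $z$ of them leave both free, and*
$$n-t=\max(e+1-z,\,0).$$

**Proof:** The adversary maintains a set $S$, initially $\mathbf V$, and an ordering of $\mathbf V \setminus S$. The *candidates* are the complete DAGs whose causal order begins with this ordering. After $t$ experiments the following will hold:

* every report so far is correct for every candidate;
* $z$ of the experiments left all of $S$ free, and the others randomized all of $S$;
* $n-t \geq \max(e+1-z,0)$ and $|S|>W(n-t,\,e+1-z)$.

These conditions hold at the start. They imply $|S| \geq 2$, so the strategy cannot yet stop.

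Suppose that $n-t>\max(e+1-z,0)$ and the next experiment is $I$. By the recurrence,
$$|S \cap I|>W(n-t-1,\,e+1-z) \qquad\text{or}\qquad |S \setminus I|>W(n-t-1,\,e-z).$$
Take as the new $S$ a part for which the inequality holds, and append the other part to the ordering. Any two remaining candidates are connected by exchanges of consecutive members of $S$. Each exchange reverses a covered edge that $I$ does not cut. By Lemma 3.1 all these candidates have the same correct report on $I$, and the adversary gives it. The three conditions are preserved.

Continue until $n-t=\max(e+1-z,0)$, and take any candidate. Its last two variables lie in $S$. □

**Theorem 3.7** *$L(N,e)+2e$ experiments are in the worst case necessary to identify a DAG on $N$ variables when at most $e$ reports are wrong.*

**Proof:** Let $n=L(N,e)-1$. Since $W(e+1,e+1)=1<N$, we have $n \geq e+1$, and by definition $N>W(n,e+1)$. Answer the first $t$ experiments as in Lemma 3.6, and put $k=n-t$. Let $G_1$ be the complete DAG of that lemma. Obtain $G_2$ by reversing its edge $X \to Y$, and $G_3$ by deleting that edge.

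Say that a DAG has $\max(e+1-w,0)$ *lives* if $w$ of the reports so far are wrong for it. It remains possible as long as it has a life. All reports so far are correct for $G_1$ and $G_2$. They are correct for $G_3$ except in the $z$ experiments that left $X$ and $Y$ free. So the three graphs have $e+1$, $e+1$ and $k$ lives, for a total of $2e+k+2$.

In every experiment at least two of the three graphs have the same correct report. If $Y$ is randomized, $G_1$ and $G_3$ do. If $X$ is randomized, $G_2$ and $G_3$ do. If both are free, $G_1$ and $G_2$ do, by Lemma 3.1.

While all three graphs remain possible, the adversary gives a report shared by two of them. When only two remain, it gives the correct report for the one with fewer lives, breaking ties arbitrarily. Each experiment removes at most one life in total. If the total is at least three before an experiment, at least two graphs remain possible after it. Hence two graphs are still possible after $2e+k$ further experiments, that is, after $t+k+2e=L(N,e)+2e-1$ experiments in all. □

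Theorems 3.5 and 3.7 together determine the minimal number for all $N$ and $e$. Equivalently, $m \geq 3e+2$ experiments can handle up to
$$\sum_{i=e+1}^{m-2e}\binom{m-2e}{i}$$
variables, and no more.

**Corollary 3.8**

1. *If $N \geq 4^e$, the minimal number of experiments lies between $\lfloor \log_2(N) \rfloor+1+2e$ and $\lceil \log_2(N) \rceil+1+2e$.*
2. *If $2 \leq N \leq e+3$, it is $3e+2$.*
3. *Fix $0 \leq p<\frac13$, and let $N_m$ be the largest number of variables that $m$ experiments can handle when $\lfloor pm \rfloor$ reports may be wrong. With $H$ the binary entropy function,*
$$\lim_{m\to\infty}\frac{\log_2(N_m)}{m}=\begin{cases}1-2p & \text{if } p \leq \frac14,\\[2pt] (1-2p)\,H\!\left(\frac{p}{1-2p}\right) & \text{if } \frac14 \leq p<\frac13.\end{cases}$$

**Proof:** We always have $W(n,e+1) \leq 2^n-1$, and $W(n,e+1) \geq 2^{n-1}$ when $n \geq 2e+1$. This gives the first claim. The second follows from $W(e+1,e+1)=1$ and $W(e+2,e+1)=e+3$. For the third, the sum displayed above is within a factor $m$ of its largest term, and $\log_2\binom{n}{i}=nH(i/n)+O(\log n)$. □

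When $e$ is large, each further failure costs three experiments. The third is due entirely to uncertainty about the equivalence class, as the next theorem shows.

We use the following facts about the undirected edges of a class (Andersson, Madigan and Perlman, 1997; Hauser and Bühlmann, 2014). They form a chordal graph, which can be properly colored with $\omega$ colors, where $\omega$ is its clique number. Variables in the same connected component of this graph have the same parents along compelled edges. Finally, any clique of the graph comes first within its component in the causal order of some member of the class.

**Theorem 3.9** *Let $\mathcal M$ be any Markov equivalence class with $\omega \geq 2$. If $G$ is known to lie in $\mathcal M$ and at most $e$ reports are wrong, then $\lceil \log_2(\omega) \rceil+2e$ experiments are sufficient and in the worst case necessary.*

**Proof:** As in Hauser and Bühlmann (2014), the binary digits of a proper $\omega$-coloring define $\lceil \log_2(\omega) \rceil$ experiments that cut every undirected edge. Lemma 3.3 then gives sufficiency.

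For necessity, take an undirected clique $C$ of size $\omega$ and a member of $\mathcal M$ in which $C$ comes first in its component. All variables of $C$ then have the same parents outside $C$. Edges between consecutive variables of $C$ are therefore covered, and every reordering of $C$ gives a member of $\mathcal M$.

Run the adversary of Lemma 3.6 on these reorderings, starting with $S=C$ and always keeping the larger of $S \cap I$ and $S \setminus I$. After $\lceil \log_2(\omega) \rceil-1$ experiments $|S| \geq 2$, so two members of $\mathcal M$ agree with every report. Answer the next $e$ experiments according to the first and the following $e$ according to the second. Both remain possible. □

The strategy of Theorem 3.5 chooses at most $2e$ of its experiments adaptively. To see what this gains, consider $m$ experiments fixed in advance. The *word* of a variable is the binary word of length $m$ with ones at the experiments in which it is free.

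**Theorem 3.10** *A fixed list of experiments identifies every DAG on $\mathbf V$ despite $e$ wrong reports if and only if the $N$ words of the variables and the zero word have pairwise Hamming distance at least $2e+1$. The minimal length of such a list is therefore the minimal length of a binary code with $N+1$ words and minimum distance at least $2e+1$.*

**Proof:** The list succeeds if and only if the correct reports for any two DAGs differ in at least $2e+1$ experiments.

Two distinct DAGs differ on some pair $X,Y$. If one has $X \to Y$ and the other has no edge there, their reports differ whenever $Y$ is free. The number of such experiments is the distance from the word of $Y$ to zero. If they have opposite edges, their reports differ whenever the pair is cut. The number of such experiments is the distance between the words of $X$ and $Y$. This proves sufficiency.

If the two DAGs have no other edges, their reports differ in no other experiments, which proves necessity. Finally, any code can be translated so that it contains the zero word. □

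Standard bounds on codes now apply (MacWilliams and Sloane, 1977). For fixed $e$, the Hamming bound and shortened BCH codes show that the best fixed design has $\log_2(N)+e\log_2\log_2(N)+O(1)$ experiments. The advantage of adaptivity is thus unbounded even for $e=1$. With 20,000 variables and five possible failures, the adaptive minimum is 25 experiments, while the Hamming bound requires at least 33 of a fixed design.

The contrast is sharper when a fraction $p$ of the experiments may fail, with $\frac14<p<\frac13$. By the Plotkin bound, fixed designs can then handle only a bounded number of variables, however long they are. By Corollary 3.8, adaptive strategies still handle exponentially many.

Lastly, suppose that no experiment may randomize more than $K \leq N/2$ variables. Let $\sigma$ be the least number of such experiments that cut every pair, and let $q=\lceil \lfloor N/2 \rfloor/K \rceil$. For large $e$, the cost of each failure is then $N/(2K)$ up to an additive constant.

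**Theorem 3.11** *If each experiment randomizes at most $K$ variables and at most $e$ reports are wrong, then $\sigma+1+(q+4)e$ experiments are sufficient, and at least $\max\{\sigma,\ (e+1)\lfloor N/2 \rfloor/K\}$ are in the worst case necessary.*

**Proof:** Shanmugam, et al. (2015) proved that $\sigma$ experiments are necessary for deterministic adaptive strategies on complete graphs, even with $e=0$. For the other lower bound, let $G$ be complete and all reports correct. Form $\lfloor N/2 \rfloor$ disjoint pairs of variables consecutive in the causal order. By Lemma 3.1, each pair must be cut $e+1$ times before the reversal of its edge is excluded. One experiment cuts at most $K$ of these pairs.

For sufficiency, find the equivalence class by majority among $2e+1$ empty experiments. Then form a record from $\sigma$ experiments that cut every pair. We show by induction that with allowance $r$, another $(q+2)r$ experiments suffice. Proceed as in Lemma 3.3 until $D$ and $A$ are defined. Replacing $A$ by its complement if necessary, split it into $q$ pieces, possibly empty, of size at most $K$. Every covered edge of $D$ is cut by some piece.

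Modify the poll by keeping one pile for each piece, and always performing a piece whose pile is lowest. A report whose directions agree with $D$ goes on its pile. Any other report is discarded together with the top of its pile. If that pile is empty, it is discarded together with a report in the record chosen as in Lemma 3.3, that experiment is repeated, and the poll ends with the piles abandoned. Let $j$ count the discarded pairs, each of which contains a wrong report.

Accept $D$ once every pile has height at least $r-j$. This is sound, since $G \neq D$ would make one whole pile and one report in the record wrong. No pile ever exceeds height $r$, so acceptance costs at most $2j+qr \leq (q+2)r$ experiments.

Suppose instead that the poll ends at an empty pile, and let $h$ be the greatest height at that time. When a pile reached height $h$, every pile had height at least $h-1$. Counting the last discarded pair, it follows that $j \geq h$. So at most $2j+qh \leq (q+2)j$ experiments have lowered the allowance by $j$, which completes the induction. □

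## 4 DISCUSSION

The exact bound does not depend on failures being severe. Our strategy tolerates reports that bear no relation to the truth, while each report given by the adversary of Theorem 3.7 is correct for a DAG that differs from the true one on at most a single pair. In the worst case, an experiment that gets one edge wrong costs as much as one that gets everything wrong.

The results do depend on most experiments being entirely right. They suit failures of execution, and statistical errors when samples are large enough to make such errors rare. They do not cover small samples, where nearly every report contains some mistake. The number $e$ must also be chosen beforehand, since no finite run of consistent reports excludes the possibility that all of them are wrong. Theorem 3.5 limits the cost of choosing it generously: beyond the initial design, one pays at most one experiment for each failure allowed and one more for each that occurs.

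We have considered deterministic strategies, acyclic graphs and no latent variables. Without failures, choosing experiments at random lowers the expected number to $O(\log\log N)$ (Hu, Li and Vetta, 2014), and we have not determined the corresponding expectation with failures. The bounds of Theorem 3.11 agree only up to a constant factor in general. Finally, our strategy may wait for each of its last $2e$ reports before choosing the next experiment, while Theorem 3.10 shows that a single batch is in general not enough. We leave open the least number of batches with which $L(N,e)+2e$ can be attained.
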